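# The effective sample size of a Markov chain over all classes of functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how many steps of a stationary Markov chain are worth one independent observation when the empirical measure is tested on arbitrary classes of functions. The answer is $T=t_{\rm rel}+t_{\rm mix}$, the relaxation time plus the mixing time from a typical starting point. We prove a comparison inequality in which $NT$ steps replace $N$ independent observations, and we show that, for every chain, no time of smaller order than $T$ will do. No reversibility, aperiodicity or irreducibility is assumed, and there is no entropy condition. It follows that a chain satisfies the uniform central limit theorem over every Donsker class of its stationary law if and only if it is Harris recurrent and satisfies the central limit theorem for each square integrable function. We apply this to the regenerative block bootstrap and to Fréchet differentiable functionals.

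**MSC:** Primary 60J05, 60F17; secondary 62G09, 62G20.

**Keywords:** Markov chains, empirical processes, Donsker classes, mixing time, spectral gap, regeneration, bootstrap.

## 1. Introduction

The theory of empirical processes indexed by classes of functions was built for independent observations. The splitting technique of Nummelin (1978) cuts a Harris recurrent chain into blocks, and it has been the main tool for carrying that theory over to Markov chains. Levental (1988) and Tsai (1998) used it to prove uniform central limit theorems under entropy conditions, and Chen (1999) gave criteria in terms of the blocks. Radulović (2004) and Bertail and Clémençon (2006) based bootstrap methods on it. Ciołek (2016) studied bootstrap uniform central limit theorems for general Harris chains, with applications to functionals that are differentiable for a distance $d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|P(f)-Q(f)|$. More recent bounds, for classes of VC type, are due to Bertail and Portier (2019) and Choi and Ciołek (2025). For mixing sequences, Doukhan, Massart and Rio (1995) and Deb and Mukherjee (2024) use bracketing. In these results the class has to be examined again, through an entropy or through the law of a block. Its behaviour under independent sampling is not the hypothesis.

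Results that avoid such an examination are known in two weaker settings. Nobel and Dembo (1993) transfer uniform laws of large numbers to absolutely regular sequences. For a single function, Roberts and Rosenthal (2008) show that a reversible chain satisfies the central limit theorem throughout $L^2$ exactly when it has a spectral gap. Chatterjee (2023) shows that, for finite chains, reversible or not, the time needed to average a single function is the relaxation time $t_{\rm rel}$ defined below. Geometric ergodicity alone does not give the central limit theorem throughout $L^2$ (Häggström, 2005).

One aim of Ciołek (2016) is to have conditions on $\mathcal F$ that refer only to the stationary law $\mu$, such as a square integrable envelope. This leads to two questions. For which chains is it enough to know the class under independent sampling from $\mu$? And how many steps of such a chain replace one independent observation, for all the distances $d_{\mathcal F}$ at once?

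We answer both. Let $\mu_n$ be the empirical measure of the chain, and let $\mathbb G_m$ be the empirical process of $m$ independent observations from $\mu$. Consider the inequality

$$
\mathbb E\,d_{\mathcal F}(\mu_{N\ell},\mu)\le \frac{K}{\sqrt N}\max_{m\le N}\mathbb E\|\mathbb G_m\|_{\mathcal F}\qquad\text{for all }N\text{ and all }\mathcal F,
$$

where $K$ is a large universal constant. Theorem 4.1 states that, for every stationary Markov chain, the least admissible $\ell$ is within universal factors of $t_{\rm rel}+t_{\rm mix}$. Neither term can be omitted. Theorem 4.3 deduces that the chains which preserve every Donsker class are exactly the Harris recurrent chains with $t_{\rm rel}<\infty$. For Harris chains, the one-dimensional central limit theorem throughout $L^2(\mu)$ therefore implies the uniform one over every $\mu$-Donsker class.

The two halves of the proof use different ideas. For the upper bound we rank the points of each regenerative block so that the rank has an exponential tail, uniformly in the state. Points of equal rank are independent and are dominated by a thinned i.i.d. sample. The ranking function comes from the iteration of Rubio de Francia (1984). For the lower bound we show that, before mixing has begun, most of the trajectory is a clique in a sparse graph on the state space, while a short independent sample has no large cliques. Classes fitted to trajectories are a familiar source of counterexamples to uniform ergodic theorems (see Nobel, 1995). Here a supermartingale locates the time scale on which they work.

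Section 2 fixes the notation and recalls the splitting technique. Section 3 relates regenerative blocks to the two time scales and bounds their sums. The main theorems are proved in Section 4, and Section 5 treats the bootstrap. Two classical facts are proved in the Appendix.

## 2. Preliminaries

Let $X=(X_i)_{i\ge0}$ be a stationary Markov chain on a standard Borel space $(E,\mathcal E)$, with kernel $\Pi$ and invariant probability $\mu$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\mu)$, and $L^2_0$ is the subspace of centred functions.

A kernel is *ergodic* if it fixes only the constants of $L^2(\mu)$. We call $X$ *Harris recurrent* if there are an absorbing set $E_0$ with $\mu(E_0)=1$ and a nonzero measure $\varphi$ such that, from each point of $E_0$, each set of positive $\varphi$-measure is a.s. visited infinitely often.

With $\xi_1,\xi_2,\dots$ i.i.d. of law $\mu$, put

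$$
\mu_n=\frac1n\sum_{i=0}^{n-1}\delta_{X_i},\qquad \Sigma_n=n(\mu_n-\mu),\qquad \mathbb Z_n=\frac{\Sigma_n}{\sqrt n},\qquad \mathbb G_m=\frac1{\sqrt m}\sum_{i=1}^m(\delta_{\xi_i}-\mu),
$$

and $\Sigma_0=0$. A *class* is a countable set $\mathcal F$ of integrable functions whose envelope $F=\sup_{f\in\mathcal F}|f-\mu(f)|$ is finite everywhere. Countability removes questions of measurability. The processes above vanish on constants, so we take the members of a class to be centred when convenient. We write $\|\cdot\|_{\mathcal F}$, or $\|\cdot\|$, for the supremum norm over $\mathcal F$, and

$$
D_N(\mathcal F)=\max_{1\le m\le N}\mathbb E\|\mathbb G_m\|_{\mathcal F}.
$$

A *majorant* of $\mathcal F$ is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\sqrt m\,\mathbb E\|\mathbb G_m\|_{\mathcal F}\le\omega(m)$ for all $m\ge1$. Set

$$
J_\omega(y)=\int_0^y\frac{\omega(x)}x\,dx .
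$$

We may assume this is finite. Since $\omega(x)/x$ is nonincreasing, $J_\omega$ is concave and $\omega\le J_\omega$. Comparing a sum with an integral gives

$$
\sum_{r\ge0}\omega(cyq^r)\le c\Big(1+\frac1{\log(1/q)}\Big)J_\omega(y),\qquad c\ge1,\ 0<q<1. \tag{2.1}
$$

A class is *$\mu$-Donsker* if $\mathbb G_m$ converges weakly in $l^\infty(\mathcal F)$ to a tight Gaussian process, and *Donsker for $X$* if $\mathbb Z_n$ does. Let $\mathcal F_\eta=\{f-g:f,g\in\mathcal F,\ \|f-g\|_2<\eta\}$. A centred $\mu$-Donsker class is totally bounded in $L^2(\mu)$, has $\mu(F)<\infty$, and satisfies

$$
\Delta(\eta):=\limsup_{m\to\infty}\mathbb E\|\mathbb G_m\|_{\mathcal F_\eta}\longrightarrow0\qquad(\eta\to0). \tag{2.2}
$$

For these facts and for symmetrization, see van der Vaart and Wellner (1996, Section 2.3).

### 2.1. Geometric sampling and the two time scales

For real $t\ge1$ let

$$
\Pi_t=\big(I+t(I-\Pi)\big)^{-1}=\frac1{t+1}\sum_{i\ge0}\Big(\frac t{t+1}\Big)^i\Pi^i .
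$$

Take Bernoulli trials $b_1,b_2,\dots$ with success probability $1/(t+1)$, independent of $X$. Let $\theta_j$ be the number of failures before the $j$-th success, with $\theta_0=0$. Then $\tilde X_j=X_{\theta_j}$ is a stationary chain with kernel $\Pi_t$, and $\mathbb E\theta_j=jt$. We write $\tilde\Sigma_k=\sum_{j=1}^k(\delta_{\tilde X_j}-\mu)$.

For $M\ge1$, let $\kappa_M$ be geometric on $\{1,2,\dots\}$ with mean $M$, independent of everything else. Generating functions show that $\theta_{\kappa_M}$ is geometric on $\{0,1,\dots\}$ with mean $Mt$. We have

$$
I-\Pi_t=t(I-\Pi)\Pi_t,\qquad \Pi_{Mt}=\sum_{j\ge1}\frac1M\Big(1-\frac1M\Big)^{j-1}\Pi_t^{\,j}. \tag{2.3}
$$

The kernels $\Pi$ and $\Pi_t$ fix the same functions, so they are ergodic together.

For a kernel $Q$ preserving $\mu$, put

$$
\beta(Q)=\int\sup_{B\in\mathcal E}|Q(x,B)-\mu(B)|\,\mu(dx),\qquad 
\alpha(Q)=\sup_{0\le g,h\le1}|\langle g,Qh\rangle-\mu(g)\mu(h)| .
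$$

Thus $\beta(Q)$ is the total variation distance between $\mu(dx)Q(x,dy)$ and $\mu^2=\mu\otimes\mu$. Since $\beta(Q^j)\le\beta(Q)$, (2.3) shows that $\beta(\Pi_t)$ is nonincreasing in $t$.

**Definition 2.1.** The *relaxation time* $t_{\rm rel}$ is the norm of $(I-\Pi)^{-1}$ on $L^2_0$. It is infinite if there is no bounded inverse. Further,

$$
t_{\rm mix}=\inf\{t\ge1:\beta(\Pi_t)\le1/4\},\qquad T=t_{\rm rel}+t_{\rm mix}\in[1,\infty].
$$

For reversible chains, $t_{\rm rel}$ is the usual inverse spectral gap. Mixing at a geometric time is considered, for instance, by Peres and Sousi (2015). Our version averages over the starting point, so it can be finite without uniform ergodicity.

We record three estimates. The first follows from (2.3):

$$
\|\Pi_tf\|_2\le\frac{2t_{\rm rel}}t\|f\|_2,\qquad f\in L^2_0. \tag{2.4}
$$

Next, $(t+1)(\Pi_th-\mu(h))(X_0)=\mathbb E[\Sigma_{\kappa_{t+1}}(h)\mid X_0]$, so

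$$
\alpha(\Pi_t)\le\frac1{t+1}\sup_{0\le h\le1}\mathbb E|\Sigma_{\kappa_{t+1}}(h)|. \tag{2.5}
$$

Finally,

$$
\mathbb E\big(\tilde\Sigma_k(f)-t^{-1}\Sigma_{\theta_k}(f)\big)^2\le2k\|f\|_2^2,\qquad f\in L^2_0. \tag{2.6}
$$

To see this, let $v_i$ count the failures before trial $i$. The difference in (2.6) is the sum of $\big(b_i-(1-b_i)/t\big)f(X_{v_i})$ up to the $k$-th success. Given $X$, this is a stopped martingale. Its multipliers have variance $1/t$, and the expected number of trials is $k(t+1)$. As $X$ is stationary and independent of the trials, the second moment equals $k(t+1)t^{-1}\|f\|_2^2$.

### 2.2. The splitting technique

In this subsection and in Section 3, $Q$ is an ergodic kernel preserving $\mu$, and $\tilde X$ is its two-sided stationary chain, with sums $\tilde\Sigma_k$. Suppose that, for a probability $\Phi$, a set $S$ with $\mu(S)>0$ and some $\delta\in(0,1]$,

$$
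Q(x,\cdot)\ge\delta\,\mathbb I_S(x)\,\Phi\qquad\text{for all }x. \tag{M}
$$

At each visit to $S$, with probability $\delta$, the current block ends and the next state is drawn from $\Phi$. The other transitions follow the subkernel $R=Q-\delta\mathbb I_S\otimes\Phi$. By ergodicity all blocks are finite.

Let $\mathcal B_0$ be the block containing time $0$. The following blocks $\mathcal B_1,\mathcal B_2,\dots$ are i.i.d. and independent of what precedes them. Write $l(\mathcal B)$ for the length of a block and $f(\mathcal B)$ for the sum of $f$ over it. Set

$$
\lambda=\mathbb E\,l(\mathcal B_1)=\frac1{\delta\mu(S)},\qquad G=\sum_{j\ge0}R^j,\qquad \Lambda=\|G\|_{L^2(\mu)\to L^2(\mu)}\in[1,\infty].
$$

Invariance of $\mu$ gives $\Phi\le\lambda\mu$. Kac's formula says that, for a nonnegative function $\chi$ of a block with one marked position,

$$
\mathbb E\sum_{i\in\mathcal B_1}\chi(\mathcal B_1,i)=\lambda\,\mathbb E\,\chi(\mathcal B_0,\text{position of time }0). \tag{2.7}
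$$

In particular $\mathbb Ef(\mathcal B_1)=\Phi(Gf)=\lambda\mu(f)$. If $\mu(f)=0$ and $\mathbb Ef(\mathcal B_1)^2<\infty$, the regenerative central limit theorem says that $k^{-1/2}\tilde\Sigma_k(f)$ is asymptotically normal with variance $\mathbb Ef(\mathcal B_1)^2/\lambda$. See Meyn and Tweedie (2009, Chapters 10 and 17) and Chen (1999).

**Remark 2.1.** If $X$ is ergodic and $\Pi$ or some $\Pi_t$ satisfies (M), then $X$ is Harris recurrent. Indeed, the states from which $S$ is a.s. visited infinitely often form an absorbing set of full measure. From $S$, a set $B$ is reached with probability at least $\delta\Phi(B)$. Lévy's zero–one law gives the claim with $\varphi=\Phi$.

## 3. Regenerative blocks and the relaxation time

Constants said to depend on certain parameters are nondecreasing functions of them.

### 3.1. Small sets and the operator $G$

The first lemma is a quantitative version of the existence of small sets (Jain and Jamison, 1967).

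**Lemma 3.1.** *If $\varepsilon>0$, $\beta(\Pi_s)\le1-\varepsilon$ and $\alpha(\Pi_s)\le\varepsilon^2/8$, then $\Pi_{2s}$ satisfies (M) with $1/(\delta\mu(S))\le256\,\varepsilon^{-4}$.*

*Proof.* The common part of $\mu(dx)\Pi_s(x,dy)$ and $\mu^2$ has a density $q$ with $0\le q\le1$ and $\int q\,d\mu^2\ge\varepsilon$. After setting $q(x,\cdot)=0$ for a null set of $x$, we have $\Pi_s(x,dy)\ge q(x,y)\mu(dy)$ for all $x$. The sets

$$
S=\{x:\mu(q(x,\cdot))\ge\varepsilon/2\},\qquad S'=\{z:\mu(q(\cdot,z))\ge\varepsilon/2\}
$$

have measure at least $\varepsilon/2$. For $x\in S$,

$$
\Pi_s^3(x,dz)\ge\langle q(x,\cdot),\Pi_sq(\cdot,z)\rangle\,\mu(dz)\ge\Big(\frac{\varepsilon^2}4-\frac{\varepsilon^2}8\Big)\mathbb I_{S'}(z)\,\mu(dz).
$$

By (2.3), $\Pi_{2s}\ge\Pi_s^3/8$. Take $\Phi=\mu(\cdot\mid S')$ and $\delta=\varepsilon^3/128$. ∎

**Lemma 3.2.** *Assume (M), and suppose that $k^{-1/2}\tilde\Sigma_k(f)$ is bounded in probability for each $f\in L^2_0$. Then $\mathbb Ef(\mathcal B_1)^2<\infty$ for all $f\in L^2(\mu)$, and $\Lambda<\infty$. If $\mathbb E|\tilde\Sigma_k(f)|\le A\sqrt k\|f\|_2$ for all $k$ and all $f\in L_0^2$, then $\Lambda$ is bounded in terms of $A$ and $\lambda$.*

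*Proof.* By Proposition A.1, $f(\mathcal B_1)$ is square integrable for $f\in L^2_0$. The map $f\mapsto f(\mathcal B_1)$ is continuous into $L^1(\mathbb P)$ by (2.7). The closed graph theorem therefore gives $B<\infty$ with

$$
\|f(\mathcal B_1)\|_{L^2(\mathbb P)}\le B\|f\|_2,\qquad f\in L^2_0 .
$$

Under the quantitative hypothesis, the regenerative central limit theorem and Fatou's lemma allow $B=2A\sqrt\lambda$.

The number of visits to $S$ in a block is geometric with mean $1/\delta$. Applying the last bound to $\mathbb I_S-\mu(S)$ gives

$$
\|l(\mathcal B_1)\|_{L^2(\mathbb P)}\le\frac{\sqrt2/\delta+B}{\mu(S)}\le\lambda(2+B).
$$

Hence $\|f(\mathcal B_1)\|_{L^2(\mathbb P)}\le B'\|f\|_2$ on all of $L^2(\mu)$, with $B'=B+\lambda(2+B)$. For $f\ge0$, (2.7) gives

$$
\lambda\langle f,Gf\rangle=\mathbb E\sum_{i\le j\text{ in }\mathcal B_1}f(\tilde X_i)f(\tilde X_j)\le B'^2\|f\|_2^2 .
$$

For $f,g\ge0$ we have $\langle f,Gg\rangle\le\langle f+g,G(f+g)\rangle$. Since $G$ is a positive kernel, it follows that $\Lambda\le4B'^2$. ∎

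**Lemma 3.3.** *If $Q=\Pi_t$ is ergodic and satisfies (M), then $T\le9\sqrt\lambda\,\Lambda t$.*

*Proof.* Assume $\Lambda<\infty$. For $f\in L^2_0$ let $g=Gf$. Then $\Phi(g)=0$, so $Qg=Rg=g-f$. By (2.3), $f=(I-\Pi)\big(tQ(g-\mu(g))\big)$. Since $I-\Pi$ is injective on $L^2_0$, we get $t_{\rm rel}\le\Lambda t$.

Start $\tilde X$ at $x$, and let $\tau\ge1$ be the first time a new block begins. Its mean is $G1(x)$, so $\mathbb P_x(\kappa_M\le\tau)\le G1(x)/M$. Given $\kappa_M>\tau$, the state $\tilde X_{\kappa_M}$ has law $\Phi\Pi_{Mt}$. Using $\|d\Phi/d\mu\|_2\le\sqrt\lambda$ and (2.4), we obtain

$$
\beta(\Pi_{Mt})\le\frac{\mu(G1)}M+\sup_B|\Phi\Pi_{Mt}(B)-\mu(B)|\le\frac{\Lambda+\sqrt\lambda\,\Lambda}M .
$$

Thus $t_{\rm mix}\le8\sqrt\lambda\,\Lambda t$. ∎

### 3.2. Ranking the points of a block

A rare state may occur only in the middle of very long blocks. Its distance from either end of the block then has no tail bound that is uniform in the state. A suitable rank does have one.

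**Lemma 3.4.** *Assume (M) and $\Lambda<\infty$. There is a measurable $h:E\to[1,\infty)$ with the following property. Rank the positions of each block by decreasing value of $h$, breaking ties by time. Then, for all $r\ge1$,*

$$
\mathbb P(\text{time }0\text{ has rank }r\mid\tilde X_0)\le a_r:=8\Lambda\Big(1+\frac1{2\Lambda}\Big)^{-(r-1)/2}\qquad\text{a.s.}
$$

*Proof.* Put $\rho=1/(2\Lambda)$. The binomial formula gives the identity of positive kernels

$$
\sum_{j\ge0}(1+\rho)^jR^j=\sum_{i\ge0}\rho^iR^iG^{i+1}.
$$

As $R$ is a contraction of $L^2(\mu)$, this operator has norm at most $2\Lambda$. Let $R^*$ be the adjoint of $R$. Then

$$
\Gamma=\sum_{j\ge1}(1+\rho)^j\big(R^j+(R^*)^j\big)
$$

preserves positivity and has norm at most $4\Lambda$. The series $h=\sum_{i\ge0}(8\Lambda)^{-i}\Gamma^i1$ converges in $L^2(\mu)$, and $h\ge1$ and $\Gamma h\le8\Lambda h$ a.e. Fix a version with values in $[1,\infty)$.

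Write $j\sim0$ when times $j$ and $0$ lie in the same block. For $j\ge1$,

$$
\mathbb E[h(\tilde X_j);\,j\sim0\mid\tilde X_0]=R^jh(\tilde X_0),\qquad 
\mathbb E[h(\tilde X_{-j});\,-j\sim0\mid\tilde X_0]=(R^*)^jh(\tilde X_0).
$$

If time $0$ has rank $r\ge2$, then $h(\tilde X_j)\ge h(\tilde X_0)$ for some $j\sim0$ with $|j|\ge(r-1)/2$. By Markov's inequality, the conditional probability of this is at most

$$
(1+\rho)^{-(r-1)/2}\,\frac{\Gamma h(\tilde X_0)}{h(\tilde X_0)}\le a_r .
$$

The case $r=1$ is trivial. ∎

**Proposition 3.5.** *Assume (M) and $\Lambda<\infty$. There is a constant $C$, depending only on $\lambda$ and $\Lambda$, such that for every centred class with majorant $\omega$ and every $k\ge1$,*

$$
\mathbb E\Big\|\sum_{j=1}^kf(\mathcal B_j)\Big\|_{\mathcal F}\le CJ_\omega(k),\qquad \mathbb E\|\tilde\Sigma_k\|_{\mathcal F}\le CJ_\omega(k).
$$

*Proof.* Let $U_{j,r}$ be the state of rank $r$ in $\mathcal B_j$. If the block is shorter than $r$, let it be an extra point $\partial$ at which all functions vanish. For fixed $r$, the $U_{j,r}$, $j\ge1$, are independent. By (2.7) and Lemma 3.4, their common law is at most $\lambda a_r\mu$ on $E$. With independent random signs $\sigma_j$, symmetrization and Proposition A.2 give

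$$
\mathbb E\Big\|\sum_{j=1}^kf(\mathcal B_j)\Big\|\le2\sum_{r\ge1}\mathbb E\Big\|\sum_{j=1}^k\sigma_jf(U_{j,r})\Big\|\le8\sum_{r\ge1}\omega(k\lambda a_r).
$$

The first claim follows from (2.1).

Let $\nu\in\{0,\dots,k\}$ be the index of the block containing time $k$. Given the end time of $\mathcal B_0$, it is a stopping time for $(\mathcal B_j)_{j\ge1}$. Optional stopping and Jensen's inequality give

$$
\mathbb E\Big\|\sum_{j=1}^\nu f(\mathcal B_j)\Big\|\le\mathbb E\Big\|\sum_{j=1}^kf(\mathcal B_j)\Big\| .
$$

Moreover,

$$
\Big\|\tilde\Sigma_k(f)-\sum_{j=1}^\nu f(\mathcal B_j)\Big\|\le\sum_{i\in\mathcal B_0,\ 1\le i\le k}F(\tilde X_i)+F(\mathcal B_\nu)\,\mathbb I\{\nu\ge1\}.
$$

Each of the two terms on the right involves at most one point of rank $r$. In the first, its law is at most $ka_r\mu$, by a union bound over $i$. In the second, its law is at most $k\lambda a_r\mu$, by a union bound over the values of $\nu$. Proposition A.2, applied to a single point, bounds the expectation of the right side by $8\sum_r\omega(k\lambda a_r)$. Apply (2.1) again. ∎

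## 4. Comparison inequalities and uniform central limit theorems

### 4.1. Main result

**Theorem 4.1.** *Let $X$ be any stationary Markov chain, and let $T=t_{\rm rel}+t_{\rm mix}$.*

*(a) There is a universal constant $C_0\ge1$ such that, for every class $\mathcal F$ with majorant $\omega$ and every integer $n\ge T$,*

$$
\mathbb E\|\mu_n-\mu\|_{\mathcal F}\le C_0\,\frac Tn\int_0^{n/T}\frac{\omega(x)}x\,dx. \tag{4.1}
$$

*In particular, for every integer $\ell\ge T$ and for $K=3C_0$,*

$$
\mathbb E\|\mu_{N\ell}-\mu\|_{\mathcal F}\le\frac K{\sqrt N}\,D_N(\mathcal F)\qquad\text{for all }N\ge1\text{ and all classes }\mathcal F. \tag{4.2}
$$

*(b) Conversely, suppose that (4.2) holds for some integer $\ell\ge1$ and some $K\ge1$, even just for finite classes. Then $T\le C_K\ell$, where $C_K$ depends only on $K$.*

*Hence the least $\ell$ satisfying (4.2) with $K=3C_0$ lies between $cT$ and $2T$, for a universal $c>0$.*

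*Proof of (a).* Since $T<\infty$, the chain is ergodic. Let $s=32T$. Then $\beta(\Pi_s)\le1/4$, and (2.4) gives $\alpha(\Pi_s)\le1/64$. Put $t=2s$. By Lemma 3.1 with $\varepsilon=3/4$, the kernel $Q=\Pi_t$ satisfies (M) with $\lambda$ bounded by a universal constant.

By (2.4), $Q$ has norm at most $1/2$ on $L^2_0$, so $\mathbb E\tilde\Sigma_k(f)^2\le3k\|f\|_2^2$. Lemma 3.2 and Proposition 3.5 give a universal $C$ with

$$
\mathbb E\|\tilde\Sigma_k\|\le CJ_\omega(k),\qquad k\ge1. \tag{4.3}
$$

It remains to return from $\tilde X$ to $X$. Put $M=n/T$, $u=Mt=64n$ and $\gamma=u/(u+1)$. For centred $f$ define

$$
V_i(f)=\sum_{j\ge0}\gamma^jf(X_{i+j}).
$$

The time $\theta_{\kappa_M}$ is geometric with mean $u$, and $\mathbb P(\kappa_M=j)=M^{-1}\mathbb P(\kappa_M\ge j)$. Therefore

$$
\frac{V_0(f)}{u+1}=\mathbb E[f(\tilde X_{\kappa_M})\mid X]=\frac1M\,\mathbb E[\tilde\Sigma_{\kappa_M}(f)\mid X].
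$$

By (4.3) and the concavity of $J_\omega$, we get $\mathbb E\|V_0\|\le65\,CT\,J_\omega(M)$. Finally, $f(X_i)=V_i(f)-\gamma V_{i+1}(f)$, so

$$
\Sigma_n=V_0-V_n+(1-\gamma)\sum_{i=1}^nV_i .
$$

Stationarity gives $\mathbb E\|\Sigma_n\|\le3\,\mathbb E\|V_0\|$, which proves (4.1).

For (4.2), assume $D_N(\mathcal F)<\infty$. Splitting an independent sample into groups of size $N$ and a remainder shows that

$$
\omega(x)=D_N(\mathcal F)\big(\sqrt x+x/\sqrt N\big)
$$

is a majorant. For $n=N\ell$, the right side of (4.1) is then $C_0D_N(\mathcal F)\big(2\sqrt{T/n}+N^{-1/2}\big)$. This is at most $3C_0D_N(\mathcal F)/\sqrt N$. ∎

The converse needs a class that detects the lack of mixing.

**Lemma 4.2.** *Let $n\ge1$ be an integer and $0<\varepsilon\le1/100$, and suppose that $\beta(\Pi_n)\ge1-\varepsilon$. There is a finite class $\mathcal C$ of indicator functions such that*

$$
\mathbb E\|\mu_n-\mu\|_{\mathcal C}\ge\frac12,\qquad 
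\mathbb E\|\mathbb G_m\|_{\mathcal C}\le\begin{cases}6,& m\le1/\varepsilon,\\ 2n\varepsilon^{1/4},& m>1/\varepsilon.\end{cases}
$$

*Proof.* **A sparse graph.** Let $\pi(dx,dz)=\mu(dx)\Pi_n(x,dz)$. The Hahn decomposition gives $A\subset E^2$ with $\pi(A^c)+\mu^2(A)\le\varepsilon$. Define

$$
w(x,y)=\Pi_n\big(y,\{z:(x,z)\notin A\}\big).
$$

By the definition of $\pi$ and the invariance of $\mu$,

$$
\int w(x,x)\,\mu(dx)=\pi(A^c)\le\varepsilon,\qquad \int(1-w)\,d\mu^2=\mu^2(A)\le\varepsilon .
$$

Hence the symmetric set

$$
H_0=\{(x,y):\min(w(x,y),w(y,x))<1/2\}
$$

has $\mu^2(H_0)\le4\varepsilon$.

**The trajectory contains a large clique.** Put $\gamma=n/(n+1)$. Since $\gamma\Pi\Pi_n\le\Pi_n$, for each $i$ the sequence $\gamma^jw(X_i,X_{i+j})$, $j\ge0$, is a nonnegative supermartingale. Its initial mean is at most $\varepsilon$.

Call $i$ *good* if $w(X_i,X_{i+j})<1/2$ for all $0\le j\le n$. As $\gamma^n\ge1/e$, the maximal inequality shows that $i$ is good with probability at least $1-2e\varepsilon$. For any two good indices $i,j<n$, equal or not, we have $(X_i,X_j)\in H_0$.

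Let $\pi'$ be the sum of $\mu^2$ and the laws of all pairs $(X_i,X_j)$ with $0\le i,j<n$. This is a finite symmetric measure. Choose a finite partition of $E$ and a symmetric union $H$ of products of its cells such that $\pi'(H\triangle H_0)\le\varepsilon/2$. Then $\mu^2(H)\le5\varepsilon$.

Let $\mathcal C$ consist of the unions $C$ of at most $n$ cells such that $C\times C\subset H$. Each has $\mu(C)\le\sqrt{5\varepsilon}$. Outside an event of probability at most $\varepsilon/2$, the cells visited at good times $i<n$ form a member of $\mathcal C$. Thus

$$
\mathbb E\|\mu_n-\mu\|_{\mathcal C}\ge1-2e\varepsilon-\varepsilon/2-\sqrt{5\varepsilon}\ge1/2 .
$$

**Independent samples.** Let $L=\max_{C\in\mathcal C}\#\{i\le m:\xi_i\in C\}$. Counting ordered pairs in $H$ gives $\mathbb E\,L(L-1)\le5\varepsilon m^2$, so $\mathbb EL\le1+m\sqrt{5\varepsilon}$. For $m\le1/\varepsilon$,

$$
\mathbb E\|\mathbb G_m\|_{\mathcal C}\le\frac{\mathbb EL+m\sqrt{5\varepsilon}}{\sqrt m}\le1+2\sqrt5<6 .
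$$

For $m>1/\varepsilon$, sum over the cells $B$ with $B\times B\subset H$:

$$
\sum_B\mathbb E\,\mathbb G_m(B)^4\le\sum_B\Big(3\mu(B)^2+\frac{\mu(B)}m\Big)\le16\varepsilon .
$$

Since $\|\mathbb G_m\|_{\mathcal C}\le n\max_B|\mathbb G_m(B)|$, the last claim follows. ∎

*Proof of Theorem 4.1(b).* Let $N_0=\lceil169K^2\rceil$ and $\varepsilon=1/N_0$. If $\beta(\Pi_{N_0\ell})\ge1-\varepsilon$, then Lemma 4.2 and (4.2) give $1/2\le6K/\sqrt{N_0}\le6/13$, which is false. Hence

$$
\beta(\Pi_s)\le1-\varepsilon\qquad\text{for all }s\ge N_0\ell. \tag{4.4}
$$

Now apply (4.2) to a single $f\in L^2_0$, for which $D_N\le\|f\|_2$. Bounding separately the fewer than $\ell$ terms left over, we obtain for every $n$

$$
\mathbb E|\Sigma_n(f)|\le\big(K\sqrt{n\ell}+\min(n,\ell)\big)\|f\|_2\le2K\sqrt{n\ell}\,\|f\|_2. \tag{4.5}
$$

In particular $X$ is ergodic. By (2.5) and (4.5), $\alpha(\Pi_s)\le K\sqrt{\ell/s}$.

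Take $s=64K^2N_0^4\ell$ and $t=2s$. By (4.4) and Lemma 3.1, $Q=\Pi_t$ satisfies (M) with $\lambda\le256N_0^4$. Since $\theta_k$ is independent of $X$ and has mean $kt$, (2.6) and (4.5) give

$$
\mathbb E|\tilde\Sigma_k(f)|\le\big(\sqrt2+2K\sqrt{\ell/t}\big)\sqrt k\,\|f\|_2\le4K\sqrt k\,\|f\|_2 .
$$

Lemma 3.2 bounds $\Lambda$ in terms of $K$. Lemma 3.3 then gives $T\le9\sqrt\lambda\,\Lambda t\le C_K\ell$. ∎

**Remark 4.1.** Part (a) is not restricted to Donsker classes. Suppose that the expected $d_{\mathcal F}$-error of $m$ independent observations is at most $Bm^{-a}$ for all $m$, where $0<a\le1/2$. Taking $\omega(x)=Bx^{1-a}$ gives

$$
\mathbb E\|\mu_n-\mu\|_{\mathcal F}\le2C_0B\,(n/T)^{-a},\qquad n\ge T .
$$

For example, every such rate in the Wasserstein distance $W_1$ carries over with no logarithmic loss.

**Remark 4.2.** Both terms of $T$ are needed. For the lazy walk on $\{0,1\}^d$, $t_{\rm rel}=d$ while $T\asymp d\log d$. On expanders of bounded degree with $v$ vertices, $t_{\rm rel}\asymp1$ while $T\asymp\log v$. So (4.2) cannot hold with $\ell$ and $K$ depending only on the spectral gap. On the other hand, a two-state chain with one very rare state has $t_{\rm mix}=1$, and its relaxation time can be arbitrarily large.

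**Remark 4.3.** The smaller sample sizes in $D_N$ cannot be dropped. Let $\mu$ be uniform on $v$ points, let $\Pi(x,\cdot)=(\delta_x+\mu)/2$, and let $\mathcal F$ be the class of singletons. Here $T\le8$. As $v\to\infty$, we have $\sqrt m\,\mathbb E\|\mathbb G_m\|\to1$ for each $m$. But $\mathbb E\|\Sigma_n\|$ tends to the mean length of the longest run, which is of order $\log n$. This is also the order given by the integral in (4.1).

### 4.2. The chains that preserve every Donsker class

Normal limits are allowed to be degenerate.

**Theorem 4.3.** *For a stationary Markov chain, the following are equivalent.*

1. *Every $\mu$-Donsker class is Donsker for $X$.*
2. *$X$ is Harris recurrent, and $\mathbb Z_n(f)$ is asymptotically normal for every $f\in L^2(\mu)$.*
3. *$X$ is Harris recurrent and $t_{\rm rel}<\infty$.*
4. *$T<\infty$.*

*The limit in (1) then has bounded paths that are uniformly continuous for the $L^2(\mu)$ distance.*

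*Proof.* We use the theorem of Gordin and Lifšic (1978): for an ergodic stationary chain, $\mathbb Z_n(f)$ is asymptotically normal whenever $f\in(I-\Pi)L^2(\mu)$. If $t_{\rm rel}<\infty$, this covers all of $L^2_0$. In particular (3) implies (2).

*(4) implies (3).* The proof of Theorem 4.1(a) shows that some $\Pi_t$ satisfies (M). Apply Remark 2.1.

*(4) implies (1).* Let $\mathcal F$ be a centred $\mu$-Donsker class. Finite-dimensional convergence follows from the theorem of Gordin and Lifšic and the Cramér–Wold device.

Fix $\eta$ with $\Delta(\eta)<\infty$, and let $d>\Delta(\eta)$. Since $\mu(F)<\infty$, there is $B<\infty$ such that $\omega(x)=d\sqrt x+B\min(x,1)$ is a majorant of $\mathcal F_\eta$. For $y\ge1$,

$$
J_\omega(y)=2d\sqrt y+B(1+\log y). \tag{4.6}
$$

Hence (4.1) gives

$$
\limsup_{n\to\infty}\mathbb E\|\mathbb Z_n\|_{\mathcal F_\eta}\le2C_0\sqrt T\,\Delta(\eta).
$$

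By (2.2), $\mathbb Z_n$ is asymptotically equicontinuous on a totally bounded set. This proves (1) and the assertion about the paths (van der Vaart and Wellner, 1996, Section 1.5).

It remains to show that each of (1) and (2) implies (4). We pass through the following property:

$(\ast)$ *$\beta(\Pi_{s_0})<1$ for some $s_0$, and $\mathbb Z_n(f)$ is bounded in probability for each $f\in L^2_0$.*

*(2) implies $(\ast)$.* For $x\in E_0$, the measure $\varphi$ is absolutely continuous with respect to $\Pi_1(x,\cdot)$. By invariance, it is also absolutely continuous with respect to $\mu$. These two probabilities are therefore not mutually singular, and $\beta(\Pi_1)<1$.

*(1) implies $(\ast)$.* Classes with one element give the second part. Suppose that $\beta(\Pi_n)=1$ for all $n$. Let $\mathcal C_j$ be given by Lemma 4.2 with $n=16^j$ and $\varepsilon=n^{-4}$. Then $\sup_m\mathbb E\|\mathbb G_m\|_{\mathcal C_j}\le6$.

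The uniformly bounded class $\mathcal F=\bigcup_{j\ge1}2^{-j}\mathcal C_j$ is $\mu$-Donsker. Indeed, the part with $j\le j_0$ is finite, and the expected supremum over the rest is at most $6\cdot2^{-j_0}$, uniformly in $m$.

However, for $n=16^j$ the variable $\|\mu_n-\mu\|_{\mathcal C_j}$ lies in $[0,1]$ and has mean at least $1/2$. So it is at least $1/4$ with probability at least $1/3$. On that event $\|\mathbb Z_n\|_{\mathcal F}\ge2^j/4$. This contradicts (1).

*$(\ast)$ implies (4).* An invariant set of measure strictly between $0$ and $1$ would violate $(\ast)$, so $X$ is ergodic.

Apply the Banach–Steinhaus theorem to the maps $f\mapsto\mathbb Z_n(f)$, from $L^2_0$ to the space of random variables with convergence in probability. For each $\eta>0$ it gives $B$ such that $\mathbb P(|\mathbb Z_n(f)|>B)\le\eta$ for all $n$ and all $\|f\|_2\le1$. Thus

$$
\mathbb E|\Sigma_n(h)|\le\eta n+B\sqrt n\qquad\text{for }0\le h\le1,
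$$

and (2.5) shows that $\alpha(\Pi_s)\to0$ as $s\to\infty$. By Lemma 3.1, some $Q=\Pi_t$ satisfies (M).

Since $\theta_k$ is independent of $X$ and has mean $kt$, the sequence $k^{-1/2}\Sigma_{\theta_k}(f)$ is bounded in probability for $f\in L^2_0$. By (2.6), so is $k^{-1/2}\tilde\Sigma_k(f)$. Lemmas 3.2 and 3.3 give $T<\infty$. ∎

**Remark 4.4.** If the chain is also aperiodic, then (1) holds under every initial law carried by $E_0$. The law of $X_k$ tends to $\mu$ in total variation, and the first $k$ terms are negligible because the envelope is finite.

## 5. Bootstrapping empirical processes and Fréchet differentiable functionals

Assume now that $\Pi$ itself satisfies (M) and that its blocks are available. This is the case for a chain with a known atom, and for a simulated chain whose splitting probabilities can be computed.

We use the regenerative block bootstrap of Bertail and Clémençon (2006). Let $\mathcal B_1,\dots,\mathcal B_k$, with $k=k_n$, be the complete blocks in the first $n$ observations, and put

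$$
\hat\mu_n(f)=\frac{\sum_{j\le k}f(\mathcal B_j)}{\sum_{j\le k}l(\mathcal B_j)} .
$$

Draw blocks uniformly with replacement. Keep the first $k^*$ draws, where $k^*$ is the largest number whose total length $n^*$ is at most $n$. Let $\mu_n^*$ be the empirical measure of the resulting sample, and let $\mathbb Z_n^*=\sqrt{n^*}(\mu_n^*-\hat\mu_n)$. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the split chain.

**Theorem 5.1.** *Suppose that $\Pi$ satisfies (M) and $t_{\rm rel}<\infty$. Let $\mathcal F$ be any $\mu$-Donsker class. Then $\mathbb Z_n$ and $\sqrt n(\hat\mu_n-\mu)$ converge weakly in $l^\infty(\mathcal F)$ to the same Gaussian process $\mathbb Z$. The conditional law of $\mathbb Z_n^*$ converges in probability to the law of $\mathbb Z$, in the bounded Lipschitz distance.*

*Proof.* Take $\mathcal F$ centred. Remark 2.1 and Theorem 4.3 give the convergence of $\mathbb Z_n$. The lengths of the two incomplete blocks, and the sums of $F$ over them, are bounded in probability. So $\sqrt n(\hat\mu_n-\mu)$ has the same limit.

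Lemma 3.2 applies with $Q=\Pi$. Hence $f(\mathcal B_1)$ and $l(\mathcal B_1)$ are square integrable. Proposition 3.5 and (4.6) give

$$
\limsup_{n\to\infty}n^{-1/2}\,\mathbb E\Big\|\sum_{j\le n}f(\mathcal B_j)\Big\|_{\mathcal F_\eta}\le C\Delta(\eta). \tag{5.1}
$$

Let $W_i^*(f)=f(\mathcal B_i^*)-\hat\mu_n(f)\,l(\mathcal B_i^*)$. These variables are i.i.d. and centred under $\mathbb P^*$, and $\mathbb Z_n^*=(n^*)^{-1/2}\sum_{i\le k^*}W_i^*$.

By the strong law, almost surely $k/n\to1/\lambda$, and the conditional law of $(W_1^*(f),l(\mathcal B_1^*))$ converges, with its second moments, to the law of $(f(\mathcal B_1),l(\mathcal B_1))$. Consequently $k^*/n\to1/\lambda$ and $n^*/n\to1$ in $\mathbb P^*$-probability. Kolmogorov's maximal inequality lets us replace $k^*$ by $\lfloor n/\lambda\rfloor$. Lindeberg's theorem then gives finite-dimensional convergence, with the required variances $\mathbb Ef(\mathcal B_1)^2/\lambda$.

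For equicontinuity we use Poissonization, as Giné and Zinn (1990) do. Let $\zeta_j$ be independent variables, each a sum of a Poisson(1) number of random signs. Apply symmetrization and Lévy's inequality, split the draws into groups of size $k$, and use the first step of the proof of Proposition A.2. Since $k\le n$, this gives

$$
\mathbb E^*\max_{j\le n}\Big\|\sum_{i\le j}W_i^*\Big\|_{\mathcal F_\eta}\le8\Big\lceil\frac nk\Big\rceil\bigg(\mathbb E^*\Big\|\sum_{j\le n}\zeta_jf(\mathcal B_j)\Big\|_{\mathcal F_\eta}+2\|\hat\mu_n-\mu\|_{\mathcal F}\Big(\sum_{j\le n}l(\mathcal B_j)^2\Big)^{1/2}\bigg).
$$

The second term in the bracket is $O_{\mathbb P}(1)$. The multiplier inequality (van der Vaart and Wellner, 1996, Lemma 2.9.1) shows that (5.1) remains true, with a larger constant, when the factors $\zeta_j$ are inserted. It applies because the $\zeta_j$ are symmetric with finite moments of all orders and $\mathbb EF(\mathcal B_1)<\infty$.

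As $k^*\le n$, (2.2) yields conditional asymptotic equicontinuity of $\mathbb Z_n^*$ in probability. Together with finite-dimensional convergence, this proves the theorem. ∎

**Corollary 5.2.** *Under the same assumptions, let $\Theta$ be a real functional that is Fréchet differentiable at $\mu$ for $d_{\mathcal F}$, with continuous linear derivative $\dot\Theta$. Then $\sqrt n(\Theta(\hat\mu_n)-\Theta(\mu))$ is asymptotically normal. Conditionally on the data, $\sqrt n(\Theta(\mu_n^*)-\Theta(\hat\mu_n))$ has the same limit in probability.*

*Proof.* Both $d_{\mathcal F}(\hat\mu_n,\mu)$ and $d_{\mathcal F}(\mu_n^*,\mu)$ are $O_{\mathbb P}(n^{-1/2})$. So the remainders in the two expansions at $\mu$ are $o_{\mathbb P}(n^{-1/2})$. Extend $\dot\Theta$ to $l^\infty(\mathcal F)$ by the Hahn–Banach theorem and apply Theorem 5.1. Both limits are $\dot\Theta(\mathbb Z)$. ∎

## 6. Conclusion

In the sense of (4.2), the effective sample size of a stationary Markov chain over all classes of functions is $n/(t_{\rm rel}+t_{\rm mix})$, up to universal constants. The denominator is finite exactly for Harris recurrent chains with a spectral gap. For these chains, uniform central limit theorems and rates of convergence can be taken directly from the independent case. For every other chain, some Donsker class is lost.

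We have not optimized the constants. We also do not know whether the linear bound of Theorem 4.1(b) survives when $D_N$ is replaced by the supremum over all sample sizes.

## Appendix

The first fact is known; see Chen (1999) and Bednorz, Łatuszyński and Latała (2008).

**Proposition A.1.** *In the setting of Section 2.2, let $f\in L^2_0$. If $k^{-1/2}\tilde\Sigma_k(f)$ is bounded in probability, then $\mathbb Ef(\mathcal B_1)^2<\infty$.*

*Proof.* Since $\Phi\le\lambda\mu$, the hypothesis also holds when a block starts at time $1$. We work under that law. Given $\eta\le1/2$, choose $B$ with $\mathbb P(|\tilde\Sigma_j(f)|>B\sqrt j)\le\eta$ for all $j$.

Let $\tau$ be the first end of a block at which $|\tilde\Sigma_\tau(f)|>2B\sqrt n$. The chain starts afresh after $\tau$, so

$$
(1-\eta)\,\mathbb P(\tau\le n)\le\mathbb P(|\tilde\Sigma_n(f)|>B\sqrt n)\le\eta .
$$

For $n=\lceil2k\lambda\rceil$, the $k$-th block ends before time $n$ with probability tending to one. Hence $k^{-1/2}\sum_{j\le k}f(\mathcal B_j)$ is bounded in probability. For i.i.d. real summands this implies a finite second moment (Ledoux and Talagrand, 1991, Section 10.1). ∎

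The second fact is a form of Le Cam's Poissonization argument.

**Proposition A.2.** *Let $\mathcal F$ be a centred class with majorant $\omega$, and put $f(\partial)=0$. Let $U_1,\dots,U_k$ be independent points of $E\cup\{\partial\}$ with $\sum_j\mathbb P(U_j\in\cdot)\le a\mu$ on $E$. Then, for independent random signs $\sigma_j$,*

$$
\mathbb E\Big\|\sum_j\sigma_jf(U_j)\Big\|_{\mathcal F}\le4\,\omega(a).
$$

*Proof.* Take independent copies $(\sigma_{ji},U_{ji})$, $i\ge1$, of $(\sigma_j,U_j)$, and independent Poisson(1) variables $N_j$. Conditioning on the first copies and using Jensen's inequality gives

$$
(1-e^{-1})\,\mathbb E\Big\|\sum_j\sigma_jf(U_j)\Big\|\le\mathbb E\Big\|\sum_j\sum_{i\le N_j}\sigma_{ji}f(U_{ji})\Big\| .
$$

The points on the right that lie in $E$ form a Poisson process with intensity at most $a\mu$. Complete the intensity to $a\mu$ by adding an independent Poisson process with its own signs. By Jensen's inequality this does not decrease the expected norm.

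Given that there are $m$ points in all, they are i.i.d. with law $\mu$, and desymmetrization bounds the expected norm by $2\omega(m)$. The number of points has mean $a$, so concavity bounds the average by $2\omega(a)$. Finally, $2/(1-e^{-1})<4$. ∎
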